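# What Transit Time Does Doob's Lagrangian Learn? A Geometric Perspective on Mazes and Flat Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Doob's Lagrangian (DL) samples transition paths by minimizing a control cost over paths of Gaussian marginals, and it has recently been proposed to minimize over the transit time $T$ as well. On a maze potential, the resulting $T$ is much shorter than the transitions of the unbiased dynamics. We ask what this learned time measures. On flat landscapes the quasipotential vanishes, and we prove that DL instead solves a geodesic problem for an explicit metric created by the Gaussian family. At noise level $\epsilon$, diffusion along a narrow curved corridor takes a time of order $\epsilon^{-1}$, whereas DL learns a time of order $\epsilon^{-2/3}$. Its speed is proportional to the cube root of the curvature, and its action is a weighted affine arclength. Diagonal covariances shorten the time scale to $\epsilon^{-1/2}$. In a maze with wide corridors the scale is $1/(\epsilon\sqrt{\log(1/\epsilon)})$, and the metric is determined by inscribed ellipsoids. All leading constants are identified. We also determine how far mixtures repair the error in a curved corridor: with $\epsilon^{-\theta}$ components, $0<\theta<1/4$, the learned time is $\epsilon^{-3/4-\theta+o(1)}$, and the diffusive exponent is reached only at $\theta=1/4$.

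## 1 Introduction

Many transitions are slow because the system must diffuse along a long, nearly flat channel. For such transitions, the duration is among the first things a path sampler should reproduce. DL (Du et al., 2024) represents the transition ensemble by Gaussian time marginals and minimizes the cost of the control that produces them. Anonymous (2026) treats the duration $T$ as a further optimization variable, motivated by the relation between the Doob action and the Freidlin–Wentzell (FW) quasipotential. Its first experiment is a maze, where the learned transitions are very fast compared with unbiased ones. The explanation offered there is that Gaussian marginals suppress backtracking.

FW theory cannot predict this learned time. Along a flat channel the FW action decreases to zero as $T\to\infty$, so it selects neither a duration nor a route. Backtracking cannot be the whole explanation either. For a quadratic potential with a flat direction, the exact bridges are Gaussian and backtrack as Brownian paths do.

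We show that the learned time is set by the cost of *standing still*. A Gaussian cannot be in equilibrium in a bend or next to a wall, so it pays action at a positive rate even when its mean is at rest. Optimizing $T$ balances this rate against the cost of moving quickly.

**Contributions.**

- **The learned transit time.** We compute the cost of holding a Gaussian in place (Proposition 3.1). From it we obtain the limits of the optimal action, route, speed and duration, in any dimension (Theorem 3.1).
- **Affine arclength.** In a narrow corridor, DL accelerates in the bends and minimizes a weighted affine arclength (Theorem 3.2). Its global optimum can prefer an arbitrarily longer corridor.
- **The size of an adequate mixture.** We prove matching upper and lower bounds on the exponents of the action and of $T$ for Gaussian mixtures (Theorem 3.3).

## 2 Related Work

**Gaussian approximation of transition paths.** The closest rigorous work is that of Lu et al. (2017), who find the low-temperature $\Gamma$-limit of the best Gaussian approximation to a diffusion bridge. They fix $T=1/\epsilon$ and assume finitely many nondegenerate critical points. The analysis of Anonymous (2026) concerns stable equilibria separated by a saddle, at the leading exponential order. Here the minima form a continuum and $T$ is free. The large-deviation term is zero, and we identify the first term that is not.

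**Controlled diffusions and Fisher information.** The time-symmetric form of the action in Lemma 3.1 is known (Chen et al., 2016). Eliminating time in favor of a metric is the Maupertuis principle, which also underlies the geometric minimum action method (Heymann & Vanden-Eijnden, 2008). Di Gesù & Mariani (2017) study the low-temperature Fisher information over unrestricted measures, whereas our scales come from the restriction to Gaussians. One step of our proof adapts the IMS localization formula (Simon, 1983).

**Geometry and approximation.** Affine arclength (Blaschke, 1923) and the quasihyperbolic metric (Gehring & Palka, 1976) are classical. Our mixture components follow the parabolic scaling familiar from curvelets (Candès & Donoho, 2004). Their order-by-order correction is in the spirit of Kruijer et al. (2010), but must also control the score and keep the weights constant in time.

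## 3 Theory

We first split the action into a cost of motion and a cost of holding, then evaluate the second, and finally optimize over $T$. All proofs are in Appendix A.

### 3.1 Background and notation

**Stochastic system.** The reference process on $\mathbb R^d$ is
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2\epsilon}\,dW_t .$$
The potential $U\ge0$ is smooth, has bounded derivatives of orders two to four, and satisfies $U(x)\ge c|x|^2$ outside a ball. We write $H=\nabla^2U$ and $\Lambda=\log(1/\epsilon)$. Matrix norms are Frobenius norms, and the constants $c,C>0$ do not depend on $\epsilon$.

**Assumption 3.1 (Flat landscape).** *One of the following holds.*

- ***Valley.*** *The set $M=\{U=0\}$ is a compact connected smooth submanifold without boundary, $1\le\dim M<d$, and $\ker H(x)=T_xM$ on $M$.*
- ***Maze.*** *The set $\{U=0\}$ is the closure of its interior $\Omega$, which is connected. There is a smooth compactly supported vector field $n$ with $|\nabla U|\le n\cdot\nabla U+CU$.*

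The last inequality holds, for example, if $\partial\Omega$ is smooth and $U$ is an increasing function of the distance to $\Omega$ near $\partial\Omega$. Let $\mathcal D$ denote $M$ or $\Omega$, and fix distinct $A,B\in\mathcal D$. In a valley, $\mathrm{II}$ is the second fundamental form of $M$ and $\mathrm{pr}$ is the nearest-point projection.

The reference process explores $\mathcal D$ on the time scale $1/\epsilon$. It is a Brownian motion inside $\Omega$; for valleys, see Katzenberger (1991).

**Action functional.** A triple $(q,v,T)$ is *admissible* if
$$q_t=\sum_{j=1}^K\pi_j\,\mathcal N(m_j(t),\Sigma_j(t))$$
has constant weights, Lipschitz means and Lipschitz positive definite covariances, and
$$\partial_tq+\nabla\cdot\big(q(-\nabla U+2\epsilon v)\big)=\epsilon\Delta q,\qquad q_0=\mathcal N(A,\sigma_0^2I),\quad q_T=\mathcal N(B,\sigma_0^2I).$$
Its Doob action, assumed finite, is
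$$S=\epsilon\int_0^T\mathbb E_{q_t}|v_t|^2\,dt .$$
We take $\sigma_0^2=\epsilon$ in a valley and $\sigma_0^2=\Lambda^{-3/2}$ in a maze, which makes the cost of pinning the endpoints a lower-order term. Until Section 3.5, $K=1$.

### 3.2 The cost of motion and the cost of holding

Let $w=-\nabla U+2\epsilon v-\epsilon\nabla\log q$, so that $\partial_tq+\nabla\cdot(qw)=0$. Let $m_t$ be the mean of $q_t$, and define
$$\Phi(q)=\mathbb E_q|\nabla U+\epsilon\nabla\log q|^2,\qquad J=\frac1{4\epsilon}\int_0^T\big(\mathbb E_{q_t}|w_t|^2+\Phi(q_t)\big)\,dt .$$

**Lemma 3.1 (Action decomposition).** *Uniformly over admissible triples, $S=J+O(1)$ and*
$$J\ge\frac1{4\epsilon}\int_0^T\big(|\dot m_t|^2+\Phi(q_t)\big)dt,\qquad \sup_t\mathbb E_{q_t}U\le C\epsilon\big(S+\log(1/\sigma_0)\big).\tag{1}$$

Our lower bounds hold for every control. Our upper bounds use the control of Du et al. (2024), for which $w$ is the posterior average of the fields $\dot m_j+\frac12\dot\Sigma_j\Sigma_j^{-1}(x-m_j)$. For this choice, Jensen's inequality gives
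$$\mathbb E|w|^2\le\sum_j\pi_j\Big(|\dot m_j|^2+\tfrac14\operatorname{tr}(\dot\Sigma_j\Sigma_j^{-1}\dot\Sigma_j)\Big).\tag{2}$$

### 3.3 From the Gaussian family to a metric

We define a speed scale $\nu$ and a function $\omega$ on $\mathcal D$ in three cases.

**(V) Valley, full covariance.** Here $\nu=\epsilon^{2/3}$ and
$$\omega(x)^2=\inf_{\mathsf C>0}\Big\{\operatorname{tr}\mathsf C^{-1}+\tfrac14\operatorname{Var}\big(H(x)\,\mathrm{II}_x(\xi,\xi)\big)\Big\},\qquad \xi\sim\mathcal N(0,\mathsf C)\text{ on }T_xM.\tag{3}$$
The variance of a vector is the sum of the variances of its coordinates.

**(D) Valley, diagonal covariance.** Here $\nu=\epsilon^{1/2}$ and, with $e_i$ the coordinate vectors,
$$\omega(x)^2=2\Big(\sum_i|H(x)e_i|-\operatorname{tr}H(x)\Big).\tag{4}$$

**(M) Maze.** Here $\nu=\epsilon\sqrt\Lambda$ and
$$\omega(x)^2=4\inf\big\{\operatorname{tr}Q:\ Q>0,\ \{y:(y-x)\cdot Q(y-x)<1\}\subset\Omega\big\}.\tag{5}$$
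If the covariance is restricted to be diagonal, so is $Q$. We set $\omega=\infty$ on $\partial\Omega$.

In case (V), $\omega^2\ge\min(1,\frac12\|H\,\mathrm{II}\|^2)$, because $\operatorname{tr}\mathsf C^{-1}\le1$ forces $\mathsf C\ge I$. Thus $\omega>0$ wherever $\mathrm{II}\ne0$. In case (M), comparison with inscribed balls gives
$$\frac{2}{\operatorname{dist}(x,\partial\Omega)}\le\omega(x)\le\frac{2\sqrt d}{\operatorname{dist}(x,\partial\Omega)},\tag{6}$$
so $\omega\,ds$ is equivalent to the quasihyperbolic metric.

**Proposition 3.1 (Cost of holding a Gaussian).** *In each case, $\omega$ is continuous on $\mathcal D$, and the following hold for Gaussians of the permitted type as $\epsilon\to0$.*

*(i) If $\mathbb E_{q_\epsilon}U=O(\nu)$ and the means converge to $p$, then $U(p)=0$ and $\liminf\Phi(q_\epsilon)/\nu^2\ge\omega(p)^2$.*

*(ii) Given $p\in\mathcal D$ and $\eta>0$, there are Gaussians $q^x$, smooth in $x$ on a neighborhood of $p$ in $\mathcal D$ that does not depend on $\epsilon$, such that, uniformly in $x$:*

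- *the mean is $x+o(1)$, $\mathbb E_{q^x}U=O(\epsilon)$, and $\Phi(q^x)\le\nu^2(\omega(p)+\eta)^2$ for small $\epsilon$;*
- *moving $x$ gives $\mathbb E|w|^2\le(1+o(1))|\dot x|^2$;*
- *$q^x$ can be joined to $\mathcal N(x,\sigma_0^2I)$ with $J=o(\nu/\epsilon)$.*

### 3.4 The learned transit time

Let $\mathcal S_\epsilon$ be the infimum of $S$ over admissible triples, including $T$. Call a family of triples *asymptotically optimal* if $S\le\mathcal S_\epsilon+o(\nu/\epsilon)$. Put
$$D(A,B)=\inf_\gamma\int_\gamma\omega\,ds,$$
where $\gamma$ ranges over rectifiable curves from $A$ to $B$ in $\mathcal D$.

**Theorem 3.1 (Learned transit time).** *Suppose $\inf\omega>0$, which is automatic in case (M) and holds in case (V) if $\mathrm{II}$ vanishes nowhere. Then*
$$\lim_{\epsilon\to0}\frac{2\epsilon}{\nu}\,\mathcal S_\epsilon=D(A,B).\tag{7}$$
*For an asymptotically optimal family, every sequence $\epsilon\to0$ has a subsequence along which $\tau\mapsto m_{\min(\tau/\nu,\,T)}$ converges uniformly to a curve $\gamma$ attaining $D(A,B)$. This curve has speed $\omega(\gamma)$ until it reaches $B$, and*
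$$\nu T\longrightarrow\int_\gamma\frac{ds}{\omega}.$$

For corridors the positivity assumption can be dropped, so straight pieces and inflection points are allowed.

**Theorem 3.2 (Corridors and affine arclength).** *Let $M$ be a closed curve with curvature vector $\kappa$, in case (V) or (D). Then (7) holds. Suppose that exactly one of the two arcs from $A$ to $B$, called $\Gamma$, attains $D(A,B)$. Then every asymptotically optimal family has the following properties.*

*(i) For small $\epsilon$, the path $\mathrm{pr}(m_t)$ covers $\Gamma$ and does not cover the other arc.*

*(ii) If $\omega>0$ on a closed arc $I$, the time this path spends in $I$ is $\nu^{-1}\big(\int_{I\cap\Gamma}ds/\omega+o(1)\big)$.*

*(iii) If $\omega>0$ on $\Gamma$, then $\nu T\to\int_\Gamma ds/\omega$.*

*In case (V), $\omega=\sqrt{3/2}\,|H\kappa|^{1/3}$. Hence, if $\kappa\ne0$ on $\Gamma$,*
$$\mathcal S_\epsilon\sim\sqrt{\tfrac38}\;\epsilon^{-1/3}\int_\Gamma|H\kappa|^{1/3}ds,\qquad T\sim\sqrt{\tfrac23}\;\epsilon^{-2/3}\int_\Gamma|H\kappa|^{-1/3}ds.\tag{8}$$

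For a planar corridor of constant stiffness, the first integral in (8) is a multiple of the affine arclength $\int|\kappa|^{1/3}ds$. The exponents come from a simple balance. A Gaussian of length $\sigma$ contributes $\epsilon^2/\sigma^2$ to $\Phi$ by resisting diffusion, and $\frac12|H\kappa|^2\sigma^4$ by failing to bend. The sum is smallest at $\sigma=(\epsilon/|H\kappa|)^{1/3}$.

### 3.5 Gaussian mixtures

A mixture can bend, so it is natural to ask how many components restore the diffusive time. Let $\mathcal S_{\epsilon,K}$ be the optimal action with at most $K$ components and full covariances.

**Theorem 3.3 (Number of components).** *Let $M$ be a closed curve whose curvature vanishes nowhere, and let $\epsilon$ be small.*

*(i) If $K\le c\epsilon^{-1/4}$, then $\mathcal S_{\epsilon,K}\ge c\epsilon^{-1/4}/K$. Moreover, every admissible triple with $S\le\epsilon^{-1/2}$ satisfies*
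$$\frac{c}{\epsilon S}\le T\le CK^2\epsilon^{-1/2}S .$$

*(ii) If $K=\lfloor\epsilon^{-\theta}\rfloor$ with $0<\theta\le\frac14$, then $\mathcal S_{\epsilon,K}\le\epsilon^{\theta-1/4-o(1)}$.*

*Consequently, for $0<\theta<\frac14$, all triples with $S\le2\mathcal S_{\epsilon,K}+1$ satisfy*
$$S=\epsilon^{\theta-1/4+o(1)},\qquad T=\epsilon^{-3/4-\theta+o(1)}.$$
*For $\theta=\frac14$ they satisfy $S\le\epsilon^{-o(1)}$ and $T\ge\epsilon^{-1+o(1)}$.*

In particular, the unrestricted optimal action is at most $\epsilon^{-o(1)}$ in this setting. To leading order, the whole action in (8) is approximation error.

## 4 Consequences for the Doob's Lagrangian algorithm

We evaluate the theorems on three landscapes. These are statements about global optima at small noise. They do not describe the training dynamics, and we do not claim to reproduce the numerical values of Anonymous (2026).

### 4.1 Maze potential

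Suppose $\Omega$ has inradius $r$, and some route of length $L$ from $A$ to $B$ stays at distance at least $r'$ from the walls. By (6), an optimal curve satisfies $\int ds/\omega\le r^2D(A,B)/4$, and $D(A,B)\le2\sqrt d\,L/r'$. Theorem 3.1 gives
$$T\le(1+o(1))\,\frac{\sqrt d\,r^2}{2r'}\cdot\frac{L}{\epsilon\sqrt{\log(1/\epsilon)}} .$$
The learned time thus grows at most linearly with the length of the corridor, while the diffusive time $L^2/\epsilon$ grows quadratically.

### 4.2 Ring potential

Let $M\subset\mathbb R^2$ be a circle of radius $R$ with normal stiffness $\mu$, and let $A,B$ be at arc distance $L<\pi R$. With full covariance,
$$T\sim\sqrt{2/3}\;L\,(R/\mu)^{1/3}\,\epsilon^{-2/3}.$$
With the diagonal covariance used by Du et al. (2024) and Anonymous (2026), the limiting speed at polar angle $\alpha$ is
$$\sqrt{2\mu\epsilon\,(|\cos\alpha|+|\sin\alpha|-1)}$$
wherever this is nonzero. The learned kinetics then depend on the orientation of the coordinate axes, even for a rotation-invariant potential.

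### 4.3 Two competing corridors

Join $A=(-1,0)$ to $B=(1,0)$ by the upper unit semicircle. Join them also by three sides of a rectangle of depth $R\ge1$, with its two corners rounded at radius $1/8$. The affine arclengths are $\pi$ and $\pi/4$, and smoothing the junctions changes them arbitrarily little. Take $U=\frac\mu2\operatorname{dist}(\cdot,M)^2$ near the resulting loop $M$.

By Theorem 3.2, the full-covariance optimum takes the rectangular corridor for every $R$, once $\epsilon$ is small. The slow reference motion is Brownian motion on the loop, whose transitions divide between the arcs in inverse proportion to their lengths. Only a fraction $O(1/R)$ of them use the corridor that DL selects. A better initialization cannot change this, because it is a property of the global minimum.

## 5 Conclusion

On flat landscapes, the transit time learned by Gaussian DL is the travel time along a geodesic of a metric that measures how poorly a Gaussian fits the landscape. It depends on curvature, on the distance to the walls and, for diagonal covariances, on the coordinate frame. In a curved corridor, $\epsilon^{-1/4+o(1)}$ mixture components are necessary and sufficient to reach the diffusive exponent. We have not determined the exponents for a fixed $K\ge2$, nor treated second-order dynamics.

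## A Theoretical Supplements

Throughout, $Z$ is a standard Gaussian vector.

### A.1 Proof of Lemma 3.1 (Action decomposition)

Let $F(q)=\mathbb E_q[U+\epsilon\log q]$ and $g=\nabla U+\epsilon\nabla\log q$. Test the continuity equation against $x$ and against $U+\epsilon\log q_t$. A cutoff justifies this, since these functions and their first derivatives grow polynomially and $q_t$ has Gaussian tails. We obtain $\dot m=\mathbb Ew$ and $\frac{d}{dt}F(q_t)=\mathbb E[w\cdot g]$. The first identity gives the lower bound on $J$.

Since $2\epsilon v=w+g$,
$$S=J+\frac{F(q_T)-F(q_0)}{2\epsilon}.$$
The two endpoint laws have equal entropy, and both have $\mathbb EU=O(\epsilon)$. Hence $S=J+O(1)$.

Finally, $|w+g|^2\ge4w\cdot g$ gives $F(q_t)\le F(q_0)+\epsilon S$. The entropy of any density is at most $C+\mathbb E|X|^2\le C(1+\mathbb EU)$. So $(1-C\epsilon)\mathbb E_{q_t}U\le F(q_t)+C\epsilon$, and (1) follows. ∎

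### A.2 Proof of Proposition 3.1 (Cost of holding a Gaussian)

#### 1. Preliminaries

Integration by parts gives, for any Gaussian mixture $q$ and any bounded smooth field $\zeta$ with bounded derivative,
$$\Phi(q)=\mathbb E\big[|\nabla U|^2-2\epsilon\Delta U\big]+\epsilon^2\,\mathbb E|\nabla\log q|^2,\tag{9}$$
$$\big|\mathbb E[\zeta\cdot\nabla U-\epsilon\nabla\cdot\zeta]\big|\le\Phi(q)^{1/2}\,\|\zeta\|_\infty.\tag{10}$$

Now let $q=\mathcal N(m,\Sigma)$ and $X=m+\Sigma^{1/2}Z$. The last term of (9) is then $\epsilon^2\operatorname{tr}\Sigma^{-1}$. Put $\bar H=\mathbb E\nabla^2U(X)$ and $\bar{\mathsf T}=\mathbb E\nabla^3U(X)$. Projecting $\nabla U(X)-\epsilon\Sigma^{-1/2}Z$ onto the Hermite polynomials of degrees $0$, $1$ and $2$ gives
$$\Phi(q)\ge|\mathbb E\nabla U|^2+\|\bar H\Sigma^{1/2}-\epsilon\Sigma^{-1/2}\|^2+\tfrac14\operatorname{Var}\bar{\mathsf T}[\Sigma^{1/2}Z,\Sigma^{1/2}Z].\tag{11}$$

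We also have
$$\mathbb E_qU\to0\quad\Longrightarrow\quad\Sigma\to0\ \text{ and }\ \operatorname{dist}(m,\{U=0\})\to0.\tag{12}$$
Indeed, the growth of $U$ bounds $(m,\Sigma)$. Every limiting Gaussian is supported in the compact set $\{U=0\}$, and so is a point mass.

In a valley, differentiating $\nabla U=0$ twice along a geodesic of $M$ gives
$$\nabla^3U[\xi,\xi]=-H\,\mathrm{II}(\xi,\xi)\qquad(\xi\in T_xM).\tag{13}$$

#### 2. Lower bounds

By (12), $U(p)=0$ and $\Sigma\to0$. We pass to subsequences freely, and may assume that $\Phi/\nu^2$ has a finite limit $\phi$.

**Case (D).** The middle term of (11) equals
$$\sum_i\big(\Sigma_{ii}|\bar He_i|^2+\epsilon^2/\Sigma_{ii}\big)-2\epsilon\operatorname{tr}\bar H\ \ge\ 2\epsilon\Big(\sum_i|\bar He_i|-\operatorname{tr}\bar H\Big).$$
Since $\bar H\to H(p)$, we get $\phi\ge\omega(p)^2$.

**Case (V).** We first localize. Fix $R>0$ and set $\Sigma'=(\Sigma^{-1}+R^{-1}\epsilon^{-2/3}I)^{-1}$. Then $q$ is the average of $\mathcal N(Y,\Sigma')$ over $Y\sim\mathcal N(m,\Sigma-\Sigma')$, and (9) gives
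$$\mathbb E\,\Phi(\mathcal N(Y,\Sigma'))=\Phi(q)+d\,\epsilon^{4/3}/R.$$
Since $\Phi\ge0$ and $Y\to p$ in probability, we may replace $q$ by one of these Gaussians so that
$$m\to p,\qquad \Sigma\le R\epsilon^{2/3}I,\qquad \limsup\Phi/\epsilon^{4/3}\le\phi+d/R.$$
Let $\mathsf C_\epsilon=\epsilon^{-2/3}\Sigma\to\mathsf C$.

Taylor's formula gives $\mathbb E\nabla U=\nabla U(m)+O(\epsilon^{2/3})$ and $\bar H=H(m)+O(\epsilon^{2/3})$. By the first term of (11), $|\nabla U(m)|=O(\epsilon^{2/3})$, so $|m-\mathrm{pr}\,m|=O(\epsilon^{2/3})$. If $\Pi$ is the orthogonal projection onto $T_{\mathrm{pr}\,m}M$, it follows that $\Pi\bar H=O(\epsilon^{2/3})$.

By (9), $\epsilon^2\operatorname{tr}\Sigma^{-1}=O(\epsilon)$. Then (11) gives $\|\bar H\Sigma^{1/2}\|=O(\epsilon^{1/2})$. Hence $H(p)\mathsf C=0$, so the range of $\mathsf C$ lies in $T_pM$. Next,
$$\epsilon^{-2/3}\|\bar H\Sigma^{1/2}-\epsilon\Sigma^{-1/2}\|\ge\|\Pi\mathsf C_\epsilon^{-1/2}\|-O(\epsilon^{1/3}).$$
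The Schur complement formula gives $\|\Pi\mathsf C_\epsilon^{-1/2}\|^2\ge\operatorname{tr}(\Pi\mathsf C_\epsilon\Pi)^{-1}$, with the inverse taken on the tangent space. So $\mathsf C$ is positive definite on $T_pM$, and (11) and (13) yield
$$\phi+d/R\ge\operatorname{tr}\mathsf C^{-1}+\tfrac14\operatorname{Var}\big(H\,\mathrm{II}(\xi,\xi)\big)\ge\omega(p)^2 .$$
Let $R\to\infty$.

**Case (M).** Taking $\zeta=n$ in (10) and using Assumption 3.1 gives $\mathbb E|\nabla U|=O(\nu)$. For a unit vector $e$, let $s^2=e\cdot\Sigma e$ and $\zeta(x)=e\sin(e\cdot(x-m)/s)$. Then $\mathbb E\nabla\cdot\zeta=\exp(-1/2)/s$, so (10) gives $\epsilon/s=O(\nu)$. Thus $Q_\epsilon=(4\Lambda\Sigma)^{-1}$ is bounded, and we may assume $Q_\epsilon\to Q\ge0$. Moreover,
$$\mathbb E|\nabla U|^2\le2\Phi+2\epsilon^2\operatorname{tr}\Sigma^{-1}=O(\epsilon^2\Lambda).\tag{14}$$

Since $\Sigma\to0$, we have $q(y)\ge\epsilon^{2(y-m)\cdot Q_\epsilon(y-m)}$ for small $\epsilon$. Suppose $\nabla U\neq0$ somewhere in $E=\{y:(y-p)\cdot Q(y-p)<1\}$. Integrating over a small ball would give $\mathbb E|\nabla U|^2\ge c\epsilon^{2-c}$, contradicting (14).

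So $U=U(p)=0$ on the open convex set $E$, and $E\subset\Omega$. As $\Omega$ is bounded, $Q>0$, and $Q$ is admissible in (5). In particular $p\in\Omega$, so $\mathbb P(X\in\Omega)\to1$. Therefore
$$\Phi\ge\epsilon^2\,\mathbb E\big[|\Sigma^{-1/2}Z|^2;\,X\in\Omega\big]=\nu^2(4\operatorname{tr}Q+o(1)).$$
This proves (i).

#### 3. Upper bounds

Let $\eta'>0$ be small in terms of $\eta$ and $p$.

**Case (V).** Choose $\mathsf C$ within $\eta'$ of the infimum (3) at $p$. Extend it smoothly to nearby tangent spaces, and by zero on the normal spaces. With $H^+$ the pseudoinverse, let $\xi\sim\mathcal N(0,\mathsf C(x))$ and $\xi^\perp\sim\mathcal N(0,H(x)^+)$ be independent. Let $q^x$ be the law of
$$X=x+\tfrac12\epsilon^{2/3}\,\mathbb E\,\mathrm{II}(\xi,\xi)+\epsilon^{1/3}\xi+\epsilon^{1/2}\xi^\perp .$$
Then $\epsilon\nabla\log q^x(X)=-\epsilon^{2/3}\mathsf C^{-1}\xi-\epsilon^{1/2}H\xi^\perp$. By Taylor's formula and (13), in $L^2$,
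$$\nabla U(X)=\epsilon^{1/2}H\xi^\perp-\tfrac12\epsilon^{2/3}H\big(\mathrm{II}(\xi,\xi)-\mathbb E\,\mathrm{II}(\xi,\xi)\big)+O(\epsilon^{5/6}).$$
The terms in $\xi^\perp$ cancel, and the two remaining terms are orthogonal. So $\Phi/\nu^2$ converges uniformly to the expression in (3), which is continuous in $x$. The covariance term in (2) is $O(\epsilon^{4/3}/\epsilon)|\dot x|^2=o(1)|\dot x|^2$.

**Case (D).** Take mean $x$ and the constant covariance $\Sigma_{ii}=\epsilon/(|H(p)e_i|+\eta')$. By (9), $\Phi/\epsilon$ converges uniformly to a continuous function of $x$ whose value at $p$ is at most $\omega(p)^2+d\eta'$.

**Case (M).** Take a nearly optimal matrix in (5) and multiply it by $1+2\eta'$ to obtain $Q$. Then $\{y:(y-x)\cdot Q(y-x)\le1+\eta'\}\subset\Omega$ for $x$ near $p$. Let $q^x=\mathcal N(x,(4\Lambda Q)^{-1})$. Both $U(X)$ and $\nabla U(X)$ vanish unless $|Z|^2>4(1+\eta')\Lambda$, so $\mathbb E[U+|\nabla U|^2]=o(\epsilon^2)$. Hence $\Phi/\nu^2\to4\operatorname{tr}Q$. The same tail estimate holds for every smaller covariance.

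**Joining $q^x$ to $\mathcal N(x,\sigma_0^2I)$.** Interpolate $(m,\Sigma^{1/2})$ linearly. The matrices commute, so the right side of (2) is the squared Euclidean speed of this pair. If the segment has length at most $l$ and $\Phi\le\bar\Phi$ along it, traversing it in time $l\,\bar\Phi^{-1/2}$ costs $J\le l\,\bar\Phi^{1/2}/(2\epsilon)$. Using $\Phi\le2\mathbb E|\nabla U|^2+2\epsilon^2\operatorname{tr}\Sigma^{-1}$, we find the following orders.

| Case | $l$ | $\bar\Phi$ | $J$ | $\nu/\epsilon$ |
|---|---|---|---|---|
| (V) | $\epsilon^{1/3}$ | $\epsilon$ | $\epsilon^{-1/6}$ | $\epsilon^{-1/3}$ |
| (D) | $\epsilon^{1/2}$ | $\epsilon$ | $1$ | $\epsilon^{-1/2}$ |
| (M) | $\Lambda^{-1/2}$ | $\epsilon^2\Lambda^{3/2}$ | $\Lambda^{1/4}$ | $\Lambda^{1/2}$ |

This proves (ii).

#### 4. Continuity

Applying (i) to $q^x$ gives $\omega(x)\le\omega(p)+\eta$ near $p$. Conversely, let $p_k\to p$. Apply (ii) at $p_k$ with $\eta=1/k$ and a sufficiently small $\epsilon_k$, and then apply (i) to the resulting sequence. This gives $\omega(p)\le\liminf\omega(p_k)$. ∎

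### A.3 Proof of Theorem 3.1 (Learned transit time)

**Upper bound.** Take a curve of length $L$ with $\int\omega\,ds\le D(A,B)+\eta$. Cut it into finitely many arcs, each lying in a neighborhood from Proposition 3.1(ii) on which $|\omega-\omega(p)|\le\eta$. On each arc, pass from $\mathcal N(x,\sigma_0^2I)$ to $q^x$, move at speed $\nu(\omega(p)+\eta)$, and pass back. Since $J$ is additive and invariant under time reversal,
$$\frac{2\epsilon}{\nu}J\le D(A,B)+\eta+2\eta L+o(1).$$
The parameter $\eta$ in the term $2\eta L$ can be sent to zero with the curve fixed. This proves the upper bound in (7), without using positivity of $\omega$.

**Lower bound.** Take an asymptotically optimal family. Then $S=O(\nu/\epsilon)$, so $\sup_t\mathbb E_{q_t}U=O(\nu)$ by (1). Put $\Theta_\epsilon=\nu T$, $\gamma_\epsilon(\tau)=m_{\tau/\nu}$ and $f_\epsilon(\tau)=\Phi(q_{\tau/\nu})/\nu^2$. Lemma 3.1 gives
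$$\frac{4\epsilon}{\nu}S+o(1)\ge\int_0^{\Theta_\epsilon}\big(|\dot\gamma_\epsilon|^2+f_\epsilon\big)\,d\tau.\tag{15}$$

By Proposition 3.1(i) and compactness, $f_\epsilon\ge\frac12\inf\omega^2$ for small $\epsilon$. Hence $\Theta_\epsilon$ is bounded, and the curves $\gamma_\epsilon$, extended by $B$, are bounded in $H^1$ on a fixed interval. Along a subsequence, $\Theta_\epsilon\to\Theta$ and $\gamma_\epsilon\to\gamma$ uniformly and weakly in $H^1$.

Weak lower semicontinuity, Fatou's lemma and Proposition 3.1(i) bound the lower limit of the right side of (15) from below by
$$\int_0^\Theta\big(|\dot\gamma|^2+\omega(\gamma)^2\big)d\tau=2\int_\gamma\omega\,ds+\int_0^\Theta\big(|\dot\gamma|-\omega(\gamma)\big)^2d\tau .$$
The curve $\gamma$ lies in $\{U=0\}$. In a maze, (6) and the finiteness of $\int_\gamma\omega\,ds$ keep it inside $\Omega$. The first term is therefore at least $2D(A,B)$.

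Comparison with the upper bound proves (7). It also forces $\gamma$ to be minimizing, with $|\dot\gamma|=\omega(\gamma)$ almost everywhere. Thus $\Theta=\int_\gamma ds/\omega$. ∎

### A.4 Proof of Theorem 3.2 (Corridors and affine arclength)

The upper bound and (15) remain valid. Let $x_\epsilon=\mathrm{pr}\,\gamma_\epsilon$. By (12), $|\dot x_\epsilon|\le(1+o(1))|\dot\gamma_\epsilon|$. By Proposition 3.1 and compactness, there are $\eta_\epsilon\to0$ such that $f_\epsilon\ge\omega_\epsilon(x_\epsilon)^2$, where $\omega_\epsilon=(\omega-\eta_\epsilon)_+$.

Let $N_\epsilon(x)$ count the visits of $x_\epsilon$ to $x$. The area formula and (15) give
$$\frac{4\epsilon}{\nu}S+o(1)\ge2\int_M\omega_\epsilon N_\epsilon\,ds+\int_0^{\Theta_\epsilon}\big(|\dot x_\epsilon|-\omega_\epsilon(x_\epsilon)\big)^2d\tau .$$
Since $N_\epsilon\ge1$ on at least one of the two arcs, (7) follows. When $\Gamma$ is the unique minimizing arc, comparison with the upper bound gives (i). It also shows that the last integral and $\int_M\omega_\epsilon(N_\epsilon-\mathbf 1_\Gamma)\,ds$, whose integrand is nonnegative, both tend to zero.

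Let $\omega>0$ on $I$. The rescaled time spent in $I$ is bounded by (15). By Cauchy–Schwarz, it differs by $o(1)$ from
$$\int_{\{x_\epsilon\in I\}}\frac{|\dot x_\epsilon|}{\omega_\epsilon(x_\epsilon)}\,d\tau=\int_I\frac{N_\epsilon}{\omega_\epsilon}\,ds\longrightarrow\int_{I\cap\Gamma}\frac{ds}\omega .$$
This is (ii). For (iii), enlarge $\Gamma$ slightly at both ends to an arc $I$ on which $\omega>0$. Since $\int_{I\setminus\Gamma}N_\epsilon\,ds\to0$, the path stays in $I$ for small $\epsilon$, and (ii) applies.

Finally, for a curve, (3) is the infimum of $\mathsf C^{-1}+\frac12|H\kappa|^2\mathsf C^2$ over scalars $\mathsf C>0$. It equals $\frac32|H\kappa|^{2/3}$. ∎

### A.5 Proof of Theorem 3.3(i) (Lower bound for mixtures)

We may assume $S\le\epsilon^{-1/2}$, so that $\mathbb E_{q_t}U\le C\sqrt\epsilon$. We claim that every marginal $q$ satisfies
$$\Phi(q)\ge c\,\epsilon^{3/2}/K^2.\tag{16}$$
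We may assume $\Phi(q)\le\epsilon$. Then (9) gives $\mathbb E_q|\nabla U|^2\le C\epsilon$.

**Most components are short.** By Markov's inequality, components of total weight at least $3/4$ individually satisfy $\mathbb E|\nabla U|^2\le C\epsilon$ and $\mathbb EU\le C\sqrt\epsilon$. By (12), their covariances tend to zero and their means approach $M$, uniformly.

Let $(\lambda,e)$ be the top eigenpair of such a covariance. The Hermite bound (11), taken with $\epsilon=0$, gives
$$C\epsilon\ge\lambda|\bar He|^2+\tfrac12\lambda^2|\bar{\mathsf T}[e,e]|^2\ge c\lambda^2 .$$
The last step uses that $|He|^2+|\nabla^3U[e,e]|^2$ is bounded below over $M$ and unit vectors $e$, by (13) and $\kappa\neq0$. Hence $\lambda\le C\sqrt\epsilon$.

Fix a thin tube around $M$. With probability at least $1/2$ under $q$, the point $X$ lies in the tube and $\mathrm{pr}\,X$ lies in a union $I$ of $K$ arcs of length $r=C\epsilon^{1/4}$.

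**Concentration is costly.** Choose a smooth $b\ge0$ on $M$ with $b=1$ on $I$ and $\int b\le2Kr$. Let $g$ be a periodic primitive of $b/\!\int b-1/|M|$ with $|g|\le1$. Let $s(x)$ be the arclength coordinate of $\mathrm{pr}\,x$, and set $\zeta=\chi\,g(s)\nabla s$, where the cutoff $\chi\ge0$ equals one on the tube and is supported in a slightly larger one.

The vector $\nabla s$ is tangent to $M$ at $\mathrm{pr}\,x$. So on the support of $\chi$,
$$|\zeta\cdot\nabla U|\le C\operatorname{dist}(x,M)^2\le C|\nabla U|^2,\qquad \nabla\cdot\zeta=\chi\, g'(s)|\nabla s|^2+O(1).$$
Thus (10) gives $C\Phi^{1/2}\ge\epsilon\,(c/(Kr)-C)$. This proves (16) when $K\epsilon^{1/4}$ is small enough.

**Conclusion.** By (1) and (16),
$$J\ge\frac{c\,\epsilon^{-1/4}}K,\qquad J\ge\frac{c\,T\sqrt\epsilon}{K^2},\qquad J\ge\frac{|B-A|^2}{4\epsilon T}.\tag{17}$$
When $K\epsilon^{1/4}$ is small enough, the first bound absorbs the $O(1)$ in $S=J+O(1)$, and (i) follows. The third bound holds for every $K$. ∎

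### A.6 Proof of Theorem 3.3(ii) (Upper bound for mixtures)

We construct mixtures of length $\ell$ that follow the corridor accurately enough to have $\Phi=\tilde O(\epsilon^2/\ell^2)$. Here $\tilde O$ hides powers of $\Lambda$.

#### 1. The components

Fix $0<\delta<\theta$ and set
$$\beta=\epsilon^{2\delta},\qquad\rho=\epsilon^{\theta-\delta},\qquad\ell_*=\epsilon^{1/4-\theta+2\delta}.$$
For $\ell\in[\sqrt\epsilon,\ell_*]$ let $\sigma=\rho\ell$. Then $\rho\ge\epsilon^{1/4}$, and each of $\ell$, $\sigma$, $\sqrt\epsilon$ and $\sigma^2/\sqrt\epsilon$ is at most $\beta$.

Let $\gamma:\mathbb R\to M$ be an arclength parametrization with $\gamma(0)=A$ and $\gamma(L)=B$. Let $G(s)$ be a smooth $d\times(d-1)$ matrix whose columns span the normal space and satisfy $G^\top HG=I$. For $s_0\in[0,L]$ and $y=(y_1,y_\perp)$, define the chart
$$\Xi(y)=\gamma(s_0+\ell y_1)+\sqrt\epsilon\,G(s_0+\ell y_1)\,y_\perp .$$

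Let $P=\operatorname{diag}(\rho,2^{-1/2},\dots,2^{-1/2})$. Write $\varphi$, $\varphi_1$ and $\varphi_2$ for the centered Gaussian densities with covariances $I$, $I-P^2$ and $P^2$, so that $\varphi=\varphi_1*\varphi_2$.

The components are indexed by the nodes $V\in\Lambda^{-1}P\mathbb Z^d$ with $|V|\le3\Lambda$. There are $\tilde O(1/\rho)$ nodes, hence at most $K$ for small $\epsilon$. Their weights are proportional to $\varphi_1(V)$ and do not depend on $(s_0,\ell)$. Component $V$ is the law of
$$\Xi(V+\psi(V))+W(a)Z,\qquad a=s_0+\ell V_1,\qquad W(a)=\big[\sigma\gamma'(a),\ \sqrt{\epsilon/2}\,G(a)\big].$$

Call a polynomial *tame* if its degree is bounded and its coefficients are bounded and Lipschitz in $(s_0,\log\ell)$, all uniformly in $\epsilon$. The correction $\psi$ will be $\beta$ times a tame polynomial field with zero first coordinate.

#### 2. The density in the chart

Put $u=P^{-1}(y-V)$ and $s=s_0+\ell y_1=a+\sigma u_1$. Component $V$ takes the value $\Xi(y)$ when $Z$ equals
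$$z=u-\sqrt2\,\psi(V)+W(a)^{-1}\mathcal E,\qquad \mathcal E=\gamma(s)-\gamma(a)-(s-a)\gamma'(a)+\sqrt\epsilon\,\big(G(s)-G(a)\big)y_\perp .\tag{18}$$
We use the Gaussian identity $\varphi_1(y-Pu)\varphi(u)=\varphi(y)\varphi_1(u-Py)$. It shows that $f=(q\circ\Xi)\,|\det D\Xi|$ satisfies, on $|y|\le\Lambda$,
$$f(y)=\text{const}\cdot\varphi(y)\,\Lambda^{-d}\sum_V\varphi_1(u-Py)\,R(y,u),\tag{19}$$
where
$$R=j\,\exp\!\Big(\frac{|u|^2-|z|^2}2\Big),\qquad j=\frac{\det[\gamma'(s)+\sqrt\epsilon\,G'(s)y_\perp,\ G(s)]}{\det[\gamma'(a),\ G(a)]}.$$

Let $\mathcal P_k$ be the class of functions on $\{|y|\le\Lambda,\ |u|\le\Lambda^2\}$ that equal $\beta^k$ times a tame polynomial, up to a remainder $\tilde O(\epsilon)$ in $C^1$. Then $\mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}$. Also, $\exp(h)-1-h\in\mathcal P_{2k}$ for $h\in\mathcal P_k$ and $k\ge1$.

Each entry of $W^{-1}\mathcal E$, and also $j-1$, is a finite sum of products of three factors:

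- one of $\sigma$, $\sqrt\epsilon$ and $\sigma^2/\sqrt\epsilon$;
- a monomial in $(y,u)$;
- a smooth function of $(s,a)$.

Both $s-s_0=\ell y_1$ and $a-s_0=\ell y_1-\sigma u_1$ are $\tilde O(\beta)$. Taylor expansion at $(s_0,s_0)$ to a fixed order therefore shows that $z-u$, $j-1$ and $R-1$ lie in $\mathcal P_1$.

#### 3. Choice of the correction

Let $\mathbb E_y$ denote the mean over $u\sim\mathcal N(Py,I-P^2)$. It maps tame polynomials to tame polynomials. We claim that, for each $k\ge1$, we can choose $\psi$ so that
$$R=1+\beta\,\mathsf p(y,u)+\tilde O(\epsilon)\ \text{ in }C^1,\qquad \beta\,\mathbb E_y\mathsf p=\beta\,\mathsf p_0(y_1)+\beta^k\,\mathsf p_k(y),\tag{20}$$
with $\mathsf p$, $\mathsf p_0$ and $\mathsf p_k$ tame. For $k=1$, take $\psi=0$.

Given (20), expand $\mathsf p_k\varphi=\sum_\alpha c_\alpha\partial^\alpha\varphi$ in Hermite functions. Absorb into $\mathsf p_0$ the terms that differentiate only in $y_1$. For each remaining $\alpha$, choose $i=i(\alpha)\ge2$ with $\alpha_i\ge1$, and define $\psi_k$ by
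$$\varphi_1\psi_k=\sum_\alpha c_\alpha\,e_i\,\partial^{\alpha-e_i}\varphi_1 .$$
This field has zero first coordinate, and it is tame because $I-P^2\ge I/2$.

Replacing $\psi$ by $\psi+\beta^k\psi_k$ multiplies $R$ by $\exp(\sqrt2\beta^kz\cdot\psi_k-\beta^{2k}|\psi_k|^2)$. It therefore changes $R$ by $\sqrt2\,\beta^k\,u\cdot\psi_k(y-Pu)$ plus an element of $\mathcal P_{k+1}$. Since $\partial_i\varphi_2(y-V)=-\sqrt2\,u_i\,\varphi_2(y-V)$ for $i\ge2$,
$$\varphi(y)\,\mathbb E_y\big[\sqrt2\,u\cdot\psi_k(y-Pu)\big]=-\nabla\cdot\big((\varphi_1\psi_k)*\varphi_2\big)=-\sum_\alpha c_\alpha\partial^\alpha\varphi .$$
This cancels the remaining terms and proves (20) for $k+1$. We stop at a fixed $k\ge1/(2\delta)$, for which $\beta^k\le\epsilon$.

#### 4. The cost of holding the mixture

**The lattice sum.** Let $|y|\le\Lambda$. Every node has $|u_\perp|\le6\Lambda$ and $\sigma|u_1|\le4\ell\Lambda$, so (18) gives $z_1=(1+o(1))u_1$. Nodes with $|u|>\Lambda^2$ therefore contribute $O(e^{-c\Lambda^4})$ to the sum in (19) and to its gradient.

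For the other nodes, replace $R$ by $1+\beta\mathsf p$. As $\|P^{-1}\|=O(1/\rho)$, the error in the value and in the $y$-gradient is $\tilde O(\epsilon/\rho)$. These nodes include every lattice point with $|u-Py|\le\Lambda$. We may thus extend the sum to all $u$ in a translate of $\Lambda^{-1}\mathbb Z^d$, and then replace it by the integral using Poisson summation. The summand is a polynomial times a Gaussian, so both steps have $C^1$ error $O(e^{-c\Lambda^2})$. Hence
$$f(y)=\text{const}\cdot\varphi(y)\big(1+\beta\,\mathsf p_0(y_1)+\tilde O(\epsilon^{3/4})\big),\tag{21}$$
with the remainder measured in $C^1(\{|y|\le\Lambda\})$.

**The score in the chart.** Let $\mathcal B=\Xi(\{|y|\le\Lambda\})$. On $\mathcal B$, the inverse chart satisfies $|\nabla y_1|=O(1/\ell)$ and $\|\nabla y_\perp\|=O(\epsilon^{-1/2})$, and $\log|\det D\Xi|$ has bounded gradient in $x$. Furthermore,
$$\tfrac\epsilon2|y_\perp|^2=\tfrac12(x-\mathrm{pr}\,x)\cdot H(\mathrm{pr}\,x)(x-\mathrm{pr}\,x).$$
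The gradient of this function differs from $\nabla U$ by $O(\operatorname{dist}(x,M)^2)=\tilde O(\epsilon)$. So (21) gives $|\nabla U+\epsilon\nabla\log q|=\tilde O(\epsilon/\ell)$ on $\mathcal B$.

**The tails.** With probability $1-O(e^{-c\Lambda^2})$, a sample has $|V|,|Z|\le\Lambda/4$. By (18), it then lies within $\tilde O(\beta\sqrt\epsilon)$ of $\Xi(V+\psi(V)+PZ)$. The inverse chart is $O(\epsilon^{-1/2})$-Lipschitz there, so the sample lies in $\mathcal B$.

By Jensen's inequality over the components, $\mathbb E|\nabla U+\epsilon\nabla\log q|^4$ is bounded by a power of $1/\epsilon$. By Cauchy–Schwarz, the complement of $\mathcal B$ is negligible, and
$$\Phi(q)=\tilde O(\epsilon^2/\ell^2).\tag{22}$$

#### 5. The path

Let $s_0$ and $\ell$ depend on time. Each component mean has speed $\tilde O(|\dot s_0|+|\dot\ell|)$. Each covariance $\Sigma=\sigma^2\gamma'\gamma'^\top+\frac\epsilon2GG^\top$ satisfies
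$$\dot\Sigma=2\sigma\dot\sigma\,\gamma'\gamma'^\top+\tilde O\big((\sigma^2+\epsilon)(|\dot s_0|+|\dot\ell|)\big).$$
Here $\gamma'$ is an eigenvector of $\Sigma$ with eigenvalue $\sigma^2$, and
$$(\sigma^2+\epsilon)^2\|\Sigma^{-1}\|\le C\max(\sigma^4/\epsilon,\ \epsilon^2/\sigma^2)\le C.$$
Thus (2) gives $\mathbb E|w|^2=\tilde O(\dot s_0^2+\dot\ell^2)$.

At $s_0=0$, increase $\ell$ from $\sqrt\epsilon$ to $\ell_*$ with $\dot\ell=\epsilon/\ell$. By (22), this costs $J=\tilde O(\int d\ell/\ell)=\tilde O(1)$. Next move $s_0$ from $0$ to $L$ at speed $\epsilon/\ell_*$, which costs $\tilde O(1/\ell_*)$. Then decrease $\ell$ to $\sqrt\epsilon$ at cost $\tilde O(1)$.

It remains to attach the endpoint laws. At $\ell=\sqrt\epsilon$, every component has mean within $\tilde O(\sqrt\epsilon)$ of $\gamma(s_0)$ and covariance between $c\rho^2\epsilon I$ and $C\epsilon I$. Interpolate each mean and covariance linearly to $(\gamma(s_0),\epsilon I)$ over $t\in[0,1]$. Then $\Sigma_t\ge c\epsilon(t+\rho^2)I$, so each component has
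$$\mathbb E|w|^2+\Phi=\tilde O\big(\epsilon/(t+\rho^2)\big).$$
By Jensen's inequality the mixture obeys the same bound, and this step costs $\tilde O(1)$.

Altogether $\mathcal S_{\epsilon,K}=\tilde O(1/\ell_*)=\tilde O(\epsilon^{\theta-1/4-2\delta})$. Since $\delta$ is arbitrary, (ii) follows. The final assertions of Theorem 3.3 follow from (i), (ii) and the third bound in (17). ∎
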